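# Deciding the existence of interpolants for polynomial inequalities combined with *EUF*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan, Dai, Xia, Zhan, Kapur and Chen generate Craig interpolants for concave quadratic inequalities combined with uninterpreted functions (*EUF*). Beyond concavity they give a procedure that may fail. We determine when failure is unavoidable. For quantifier-free formulas over the reals with polynomial terms and uninterpreted functions, a geometric criterion for the existence of a quantifier-free interpolant is proved. For rational input it yields an algorithm that returns an interpolant or correctly reports that there is none. The existence problem is EXPSPACE-complete, whether interpolants have real or rational coefficients. It is hard already for conjunctions of quadratic inequalities of which exactly one is not concave. We also classify quadratic conjunctions with linear function arguments by counting their nonstrict inequalities. Interpolants with real coefficients always exist if all these inequalities are concave, or if on one side at most one of them is nonlinear. For all other bounds on these counts they can fail to exist. Finally, existence over the rationals remains decidable when interpolants may use division.

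## 1 Introduction

Since the work of McMillan [2], interpolants have been a standard source of candidate invariants in program verification. Memory and procedure calls are commonly modelled by uninterpreted functions, so interpolation is needed for arithmetic combined with *EUF*. The combination methods [3,4,5] rest on *separating terms*. When the two formulas force a local variable of one to equal a local variable of the other, their value has to be named by a term over the common symbols. In linear real arithmetic this can always be done.

Most work on nonlinear interpolation [6,7,8,9] treats arithmetic without function symbols, where quantifier elimination guarantees that some interpolant exists. Gan et al. [1] do treat the combination with *EUF*, for conjunctions of concave quadratic (CQ) inequalities. In their Section 7 they also admit arbitrary polynomial equations and look for separating terms in a Gröbner basis. That procedure can return *Fail*, which leaves open whether an interpolant was missed.

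Sometimes there is none to find. Consider

$$
\begin{aligned}
\phi:\ & r-y^2\ge0\ \wedge\ s-(c-y)^2\ge0\ \wedge\ f(y)>0,\\
\psi:\ & r-z^2\ge0\ \wedge\ z^2+(c-z)^2-r-s\ge0\ \wedge\ 2z-c\ge0\ \wedge\ c-z\ge0\ \wedge\ -f(z)\ge0 .
\end{aligned}\tag{1}
$$

All these inequalities but one are CQ. The formulas are contradictory, yet they have no quantifier-free interpolant with polynomial terms (Example 2). We therefore ask which pairs have an interpolant, and how hard it is to tell. Our answers are as follows.

1. An interpolant exists exactly when, on each irreducible component of certain semialgebraic sets, the arguments of some further function application are polynomials in the quantities already named (Theorem 1).
2. For conjunctions with linear function arguments and interpolants with real coefficients, concavity is needed only in the nonstrict inequalities. It is not needed at all if, on one side, these are linear except for one quadratic (Theorem 2). The pair (1) shows that these conditions are sharp (Corollary 1).
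3. For rational input there is a complete algorithm (Theorem 3), and the existence problem is EXPSPACE-complete (Theorems 4 and 5). Function arguments of doubly exponential degree suffice and can be necessary. Satisfiability is in PSPACE [17], so existence is strictly harder than satisfiability.

The closest general result is due to Bruttomesso, Ghilardi and Ranise [10]. They characterize the *theories* whose combination with *EUF* always has quantifier-free interpolants, by strong amalgamation or, equivalently, equality interpolation. They also note that fields lack strong amalgamation. A similar failure is known for Presburger arithmetic [11]. Our criterion is a counterpart of equality interpolation for a single pair of formulas. Its proof uses the usual two-model argument and the clause splitting of [3,4,5]. Interpolant existence has been studied as a decision problem in other logics, see [12], but to our knowledge not in this one.

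The algebraic test behind our algorithm is subalgebra membership. Its Gröbner basis solution is in [13]. Kayser [15] studies its complexity, building on the exponential-space linear algebra of [14], and our lower bound uses a marker variable similar to her control variables. The components of a semialgebraic set can be found in exponential time by work of Roy and Vorobjov [16]. We prove the variant that we need.

Section 2 fixes notation and lists the results we cite. Section 3 proves the criterion, and Section 4 applies it to quadratic inequalities. Section 5 gives the algorithm and its complexity. Section 6 adds division, and Section 7 concludes.

## 2 Preliminaries

Let $k$ be $\mathbb Q$ or $\mathbb R$. *Terms* are built from variables, constants in $k$, $+$, $\times$ and uninterpreted function symbols of positive arity. *Formulas* are Boolean combinations of atoms $t\ge0$, $t>0$, $t=0$. As in [1], a *model* assigns real numbers to the variables and real functions to the symbols.

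**Definition 1.** An *interpolant over $k$* for $\phi$ and $\psi$ is a formula $I$ with constants in $k$ such that $\phi\models I$, $I\wedge\psi\models\bot$, and every variable and function symbol of $I$ occurs in both $\phi$ and $\psi$.

An *application* is a term $f(t_1,\dots,t_l)$. Every term is a polynomial in its variables and outermost applications. The words *linear*, *quadratic* and *CQ* refer to this polynomial. CQ means degree at most two with negative semidefinite quadratic part. The *argument degree* of a formula is the largest degree of an argument of a function symbol in it.

### 2.1 Flattening and purification

Let $A$ index the distinct applications in $\phi$, and let a disjoint set $B$ index those in $\psi$. Application $j$ has function symbol $\omega_j$. Working from the inside out, replace it by a fresh variable $b_j$, and conjoin equations that set a tuple $a_j$ of fresh variables equal to its arguments. This gives arithmetic formulas $\bar\phi(x,y)$ and $\bar\psi(x,z)$. Here $x$ lists the common variables, and all fresh variables belong to $y$ or to $z$. Write $X=(X_1,\dots,X_n)$ for $(x,y,z)$.

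Indices $i,j$ *match* if $\omega_i=\omega_j$. For a set $J$ of indices, let $N_J$ be the conjunction of the clauses $a_i=a_j\to b_i=b_j$ over all matching $i,j\in J$. Put
$$\phi_0=\bar\phi\wedge N_A,\qquad \psi_0=\bar\psi\wedge N_B .$$
Let $\Gamma\subseteq A\cup B$ index the applications of common symbols. Then $\phi\wedge\psi$ is satisfiable if and only if $\phi_0\wedge\psi_0\wedge N_\Gamma$ has a real solution.

### 2.2 Results from algebraic geometry and complexity

For $S\subseteq\mathbb R^n$, let $\mathcal I(S)\subseteq k[X]$ be the ideal of polynomials vanishing on $S$. Its finitely many minimal primes are called the *primes of $S$*. They describe the irreducible components of the Zariski closure of $S$ over $k$, and every point of $S$ is a zero of one of them.

Let $L$ denote the input length. *Exponential* means at most $2^{L^{O(1)}}$, and *doubly exponential* means at most $2^{2^{L^{O(1)}}}$. We use the following known results.

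**(F1)** [18, Sects. 2.8–2.9] A semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds of $\mathbb R^n$. For nonempty semialgebraic $M$ and $k=\mathbb R$, we have $\dim M=\dim \mathbb R[X]/\mathcal I(M)$ and $\dim(\overline M\setminus M)<\dim M$.

**(F2)** [19, Chs. 13–14] Take a first-order formula over the reals with integer coefficients, a bounded number of quantifier blocks, $L^{O(1)}$ variables, and exponential length and degree. In exponential time one can compute a quantifier-free equivalent, and sample points meeting every connected component of the set it defines. After factorization [20], the coordinates of each sample point are given in a real number field $\mathbb Q(\theta)$, with the minimal polynomial of $\theta$.

**(F3)** [21,22] The components of the complex zero set of at most $n$ polynomials of degree at most $d$ have degrees summing to at most $d^n$. A union of irreducible varieties whose degrees sum to $e$ is the zero set of polynomials of degree at most $e$. An isolated zero of $n$ polynomials in $n$ variables has multiplicity at most the product of their degrees.

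**(F4)** [23] If an ideal in $n$ variables is generated in degree at most $d$, its reduced Gröbner basis for any monomial order has degree at most $2(d^2/2+d)^{2^{n-1}}$.

**(F5)** [24,25] Iterated products of rational matrices can be computed, and solvability of rational linear systems decided, in space polylogarithmic in the input length.

**(F6)** [26] Deciding whether $g\in(g_1,\dots,g_m)\subseteq\mathbb Q[t]$, with exponents written in unary, is EXPSPACE-hard. There are positive instances of size $N^{O(1)}$ in which every representation $g=\sum h_ig_i$ has $\max\deg h_i\ge 2^{2^N}$.

If $M$ is a connected analytic manifold, the identity theorem shows that $\mathcal I(M)$ is prime and equals $\mathcal I(U)$ for every nonempty open $U\subseteq M$. Hence each prime of a semialgebraic set is $\mathcal I(M)$ for one of the manifolds $M$ in (F1).

## 3 A criterion for the existence of interpolants

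**Problem 1.** Given formulas $\phi,\psi$ with constants in $k$, determine whether they have an interpolant over $k$, and if so generate one.

For $J\subseteq\Gamma$ define
$$S_J=\{p\in\mathbb R^n\mid p\models\phi_0\wedge\psi_0\wedge N_J\},\qquad u_J=\big(x,\ (a_j,b_j)_{j\in J}\big).$$
The set $J$ should be thought of as the applications already named by common terms.

**Definition 2.** A *witness* for $J$ is a pair $(j,P)$, where $j\in\Gamma\setminus J$ and $P$ is a tuple of polynomials in $k[u_J]$ of the same length as $a_j$. It *holds* at a point if $a_j=P(u_J)$ there. An ideal *contains* it if the ideal contains all entries of $a_j-P$. A set of witnesses *covers* $S_J$ if one of them holds at each point of $S_J$.

**Lemma 1.** Let $I$ be an interpolant, and let $k_0$ be the field generated by its constants. At each $p\in S_J$, some witness with coefficients in $k_0$ holds.

*Proof.* Let $R=k_0[u_J(p)]\subseteq\mathbb R$. If the claim fails, then

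$(\ast)$ for each $j\in\Gamma\setminus J$, some entry of $a_j(p)$ lies outside $R$.

Define a model $\mathcal M_\phi$ as follows. Variables take their values in $p$. For $j\in A\cup J$, the symbol $\omega_j$ maps $a_j(p)$ to $b_j(p)$. All other function values are $0$.

This is well defined. Two matching indices in $A$ are consistent by $N_A$, and two in $J$ by $N_J$. If $i\in A\setminus J$ matches $j\in J$, then $i\in\Gamma$, so $a_i(p)\ne a_j(p)$ by $(\ast)$. Since $p\models\bar\phi$, we have $\mathcal M_\phi\models\phi$. Define $\mathcal M_\psi\models\psi$ in the same way from $B\cup J$.

By $(\ast)$, only indices in $J$ affect the values of a common symbol on tuples from $R$. These values therefore agree in the two models, and they lie in $R$. By induction, each term of $I$ has the same value in both models, and this value lies in $R$. So $I$ has the same truth value in both. But $\mathcal M_\phi\models I$ and $\mathcal M_\psi\models\neg I$, a contradiction. ∎

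**Lemma 2.** Suppose that each $S_J$ is covered by a finite set $W_J$ of witnesses of degree at most $D$, where $D\ge1$. Then there is an interpolant over $k$ of argument degree at most $D^{|\Gamma|}$.

*Proof.* A *run* is a sequence $\rho=((j_1,P_1),\dots,(j_l,P_l))$ with $(j_h,P_h)\in W_{\{j_1,\dots,j_{h-1}\}}$ for each $h$. Its indices are distinct, so $l\le|\Gamma|$ and there are finitely many runs. Write $\rho|h$ for the prefix of length $h$.

For each nonempty run, put $\omega_\rho=\omega_{j_l}$ and take a fresh variable $v_\rho$. Let $\alpha_\rho$ be $P_l$ with $(a_{j_h},b_{j_h})$ replaced by $(\alpha_{\rho|h},v_{\rho|h})$ for all $h<l$. This is a tuple of polynomials in $x$ and $v$ of degree at most $D^l$. Unfolding the definitions $v_\rho:=\omega_\rho(\alpha_\rho)$ gives terms $t_\rho$ over the common symbols. Put
$$\phi^*=\phi_0\wedge\bigwedge_{\rho}\ \bigwedge_{i\in A,\ \omega_i=\omega_\rho}(a_i=\alpha_\rho\to b_i=v_\rho),$$
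and define $\psi^*$ likewise from $\psi_0$ and $B$.

We claim that $\phi^*\wedge\psi^*$ has no solution. Suppose that $(p,v)$ is one. Call a run *correct* if $a_{j_h}=\alpha_{\rho|h}$ and $b_{j_h}=v_{\rho|h}$ at $(p,v)$ for all $h$. The empty run is correct.

Let $\rho$ be correct, with index set $J$. If $i\in J$ matches $j_h$ and $a_i=a_{j_h}$, then $a_i=\alpha_{\rho|h}$, so $b_i=v_{\rho|h}=b_{j_h}$. Thus $p\in S_J$, and some $(j,P)\in W_J$ holds at $p$. Appending it gives a run $\rho'$ with $a_j=\alpha_{\rho'}$, and therefore $b_j=v_{\rho'}$. So every correct run extends to a longer correct run, which is impossible.

Let $I^*(x,v)$ be a quantifier-free equivalent of $\exists y\,\phi^*$, and let $I=I^*[v_\rho:=t_\rho]$. A model of $\phi$ yields a solution of $\phi^*$ when each $v_\rho$ takes the value of $t_\rho$. Hence $\phi\models I$. In the same way, a model of $I\wedge\psi$ would yield a solution of $(\exists y\,\phi^*)\wedge\psi^*$, contrary to the claim. ∎

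**Theorem 1.** The following are equivalent.

- (a) $\phi$ and $\psi$ have an interpolant over $k$.
- (b) For every $J\subseteq\Gamma$, finitely many witnesses cover $S_J$.
- (c) For every $J\subseteq\Gamma$, each prime of $S_J$ contains a witness.

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Lemma 2. Assume (a), and write a prime of $S_J$ as $\mathcal I(M)$ with $M\subseteq S_J$ a connected analytic manifold. The field $k_0$ of Lemma 1 is countable, so $M$ is covered by countably many closed sets $\{a_j=P(u_J)\}$. By Baire's theorem, one of them contains a nonempty open subset of $M$. That witness is contained in $\mathcal I(M)$. ∎

There are no witnesses for $J=\Gamma$, so this case of (b) says that $\phi\wedge\psi\models\bot$.

**Example 1.** Let $\phi$ be $y^2=x^2\wedge f(y)>0$, and let $\psi$ be $z^2=x^2\wedge f(z)\le0\wedge f(-z)\le0$. The ideal $(y^2-x^2)$ contains no polynomial $y-P(x)$, so the Gröbner basis test of [1] finds no separating term. However, the witnesses $(j,x)$ and $(j,-x)$ cover every $S_J$. An interpolant is $f(x)>0\vee f(-x)>0$.

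## 4 Concave quadratic inequalities and the limits of combination

In this section $k=\mathbb R$. A *conjunction* is a conjunction of strict and nonstrict inequalities with argument degree at most one. Its flattening adds only linear equations, which we count among the nonstrict inequalities.

If $\phi\wedge\psi\models\bot$, then every point of $S_J$ violates $N_\Gamma$. So it has a *collision*: matching indices $i\in A$ and $j\in B$, not both in $J$, with $a_i=a_j$. We will use the fact that a nonempty convex set covered by finitely many affine subspaces lies in one of them.

**Theorem 2.** Let $\phi\wedge\psi\models\bot$. An interpolant over $\mathbb R$ exists in each of the following cases, whatever the degrees of the strict inequalities.

- (i) Both formulas are conjunctions, and in each of them the nonstrict inequalities define a convex set (for instance, they are CQ).
- (ii) $\phi$ is a conjunction whose nonstrict inequalities are linear, except for at most one of degree two, which need not be concave. Here $\psi$ is arbitrary.

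*Proof.* Fix $J$ and $p=(x^0,y^0,z^0)\in S_J$. We find a witness that holds at $p$ and belongs to a finite set independent of $p$. Theorem 1 then applies.

(i) Let $E$ be the set of matching pairs $\{i,j\}$ that lie within $A$, within $B$ or within $J$, and satisfy $a_i(p)=a_j(p)$. Let $K_E$ be the convex set defined by the nonstrict inequalities of $\bar\phi$ and $\bar\psi$, together with $a_i=a_j$ and $b_i=b_j$ for $\{i,j\}\in E$. It contains $p$.

Strict inequalities and disequalities $a_i\neq a_j$ are open conditions. So a convex neighbourhood of $p$ in $K_E$ lies in $S_J$, and each of its points has a collision. One collision $a_i=a_j$ therefore holds on the whole neighbourhood, and hence on $K_E$. By symmetry, assume $i\in A\setminus J$.

Take two points $(x,y,z)$ and $(x,y',z')$ of $K_E$ with the same $u_J$. The constraints that link $y$ to $z$ involve only $u_J$, so $(x,y',z)\in K_E$. Hence $a_i(y')=a_j(z)=a_i(y)$.

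Every direction of the affine hull of $K_E$ is a multiple of a difference of two points of $K_E$. So a direction that fixes $u_J$ also fixes $a_i$, and $a_i$ is an affine function of $u_J$ on $K_E$. This gives a witness valid on all of $K_E$, and there are finitely many sets $E$.

(ii) Let $g\ge0$ be the quadratic inequality, with $g=0$ if there is none. Let $\Pi$ be the polyhedron in $y$-space defined by:

- the linear nonstrict inequalities of $\bar\phi$ at $x=x^0$;
- $a_i=a_{i'}$ and $b_i=b_{i'}$ for all matching $i,i'\in A$ with $a_i(p)=a_{i'}(p)$;
- $a_i=a_i(p)$ and $b_i=b_i(p)$ for $i\in A\cap J$.

If $y\in\Pi$ is close to $y^0$ and $g(x^0,y)\ge0$, then $(x^0,y,z^0)\in S_J$. We construct an affine space $\Lambda\ni y^0$ and an open ball $O$ of $\Lambda$ consisting of such $y$.

Suppose first that $y^0$ is not a local maximum of $g(x^0,\cdot)$ on $\Pi$. Then $g>0$ at relative interior points of $\Pi$ arbitrarily close to $y^0$. Let $\Lambda$ be the affine hull of $\Pi$, and let $O$ be a small ball about such a point.

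Suppose next that $y^0$ is a local maximum. Let $\Lambda_0$ be the affine hull of the smallest face of $\Pi$ containing $y^0$. Let $\Lambda$ be the set of critical points of $g(x^0,\cdot)$ restricted to $\Lambda_0$. As $g$ is quadratic, $\Lambda$ is an affine space. It contains $y^0$, and $g$ is constant on it. Let $O$ be a small ball about $y^0$.

In both cases
$$\Lambda=\{y\mid Cy=\ell(u_J(p))\}$$
for a constant matrix $C$ and an affine map $\ell$. The pair $(C,\ell)$ depends only on the case, on the matching pairs used in $\Pi$, and on which inequalities become equations. So it comes from a finite list.

Every $y\in O$ gives a collision, so a single collision $a_i(y)=a_j(z^0)$ holds on all of $\Lambda$. In particular $a_i$ is constant on $\Lambda$, so its entries are linear combinations of the entries of $Cy$. Since $y^0\in\Lambda$, we obtain
$$a_i(p)=a_j(p)=P(u_J(p)),$$
with $P$ affine and depending only on $(C,\ell,i)$. One of $i,j$ lies outside $J$ and gives the witness. ∎

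Case (i) includes the existence statement of [1, Sect. 5], where all inequalities are CQ.

**Example 2.** Consider the pair (1). From $\psi$ we get $s\le(c-z)^2$. So $(c-y)^2\le(c-z)^2$, and $c-z\ge0$ gives $y\ge z$. Also
$$y^2+(c-y)^2\le r+s\le z^2+(c-z)^2,$$
that is, $(2y-c)^2\le(2z-c)^2$. Now $2z-c\ge0$ gives $y\le z$. Thus $y=z$, and the pair is contradictory.

The set $S_\emptyset$ has a point with $y=z$, $r=z^2$ and $s=(c-z)^2$ whenever $c/2<z<c$. If finitely many witnesses covered it, one of them would give a polynomial identity
$$z=P\big(c,\,z^2,\,(c-z)^2\big).$$
At $c=0$ the right side is even in $z$, which is impossible. So there is no interpolant.

Say that a conjunction has *type* $(m,m')$, where $m\ge m'\ge0$, if its nonstrict inequalities have degree at most two, at most $m$ of them are nonlinear, and at most $m'$ of them are not concave.

**Corollary 1.** Every contradictory pair of conjunctions of types $(m_1,m_1')$ and $(m_2,m_2')$ has an interpolant over $\mathbb R$ if and only if
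$$\min(m_1,m_2)\le1\quad\text{or}\quad m_1'=m_2'=0 .$$

*Proof.* Negating an interpolant exchanges the roles of $\phi$ and $\psi$. So the condition is sufficient by Theorem 2. If it fails, then the pair (1), whose types are $(2,0)$ and $(2,1)$, is a counterexample in one order or the other. ∎

## 5 Algorithm for deciding and generating interpolants

From now on the input has rational coefficients, and $k$ is the field allowed in the interpolant. To test condition (c) of Theorem 1 we represent each prime by local equations at one point. Membership then becomes linear algebra.

### 5.1 Charts

**Definition 3.** A *chart* of $S\subseteq\mathbb R^n$ is a triple $(T,F,p)$ consisting of a set $T\subseteq\{1,\dots,n\}$, polynomials $F_i\in\mathbb Z[X_T,X_i]$ for $i\notin T$, and a point $p\in\mathbb R^n$, such that:

- $F_i(p)=0$ and $\partial_iF_i(p)\ne0$ for all $i\notin T$;
- all real common zeros of $F$ close to $p$ lie in $S$.

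By the implicit function theorem, these zeros form the graph of an analytic map of $X_T$. The polynomials in $k[X]$ that vanish on this graph near $p$ form a prime ideal $\mathfrak q\supseteq\mathcal I(S)$. We call it the *ideal of the chart*.

**Lemma 3.** Let $S$ be defined by a quantifier-free arithmetic formula with rational coefficients and length $L^{O(1)}$. In exponential time one can compute a list of charts of $S$, with algebraic points $p$, such that every prime of $S$ is the ideal of a listed chart.

*Proof.* For each $T$, let $S^T$ be the set of points of $S$ that are isolated in their fibre over $X_T$. For $i\notin T$, let $S_i^T$ be its projection to the coordinates $(X_T,X_i)$. This set is definable with two quantifier blocks. Compute a quantifier-free definition by (F2). Let $\mathcal F_i^T$ consist of the polynomials in that definition and all their derivatives with respect to $X_i$.

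For each $T$ and each choice of $F_i\in\mathcal F_i^T$, let $\Omega$ be the set of $p$ for which $(T,F,p)$ is a chart. It is also definable with two blocks. List the charts at the sample points of $\Omega$. There are exponentially many choices of $(T,F)$, so all this takes exponential time.

We now show that every prime $\mathfrak p$ of $S$ occurs. Each prime of $S$ over $\mathbb Q$ is the contraction of one over $\mathbb R$, so we may assume $k=\mathbb R$. Write $\mathfrak p=\mathcal I(M)$ with $M$ one of the manifolds in (F1), and let $M'$ be any other of these manifolds.

If $\mathcal I(M')\not\subseteq\mathfrak p$, some polynomial vanishes on $\overline{M'}$ but not identically on $M$. Otherwise $\mathcal I(M')=\mathfrak p$ by minimality. Then $\dim M'=\dim M$, and $M\cap\overline{M'}\subseteq\overline{M'}\setminus M'$ has smaller dimension. In either case $M\cap\overline{M'}$ is nowhere dense in $M$.

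Hence some nonempty open subset $U$ of $M$ is open in $S$. After shrinking, $U$ is the graph of an analytic map on an open subset of $\mathbb R^T$, for some $T$. Then $U\subseteq S^T$ and $\mathcal I(U)=\mathfrak p$.

The fibres of $S^T$ over $X_T$ are discrete and semialgebraic, hence finite. So $S_i^T$ has empty interior. At each of its points, one of the nonzero polynomials in its definition must therefore vanish. The product of these polynomials lies in $\mathfrak p$, so one of them does.

The last nonzero $X_i$-derivative of that polynomial is a nonzero polynomial in $X_T$, which is not in $\mathfrak p$. Consequently there is $F_i\in\mathcal F_i^T$ with $F_i\in\mathfrak p$ and $\partial_iF_i\notin\mathfrak p$.

Choose $q\in U$ at which no $\partial_iF_i$ vanishes. Near $q$, the real zeros of $F$ are exactly the points of $U$. So $(T,F,q)$ is a chart with ideal $\mathfrak p$. By the identity theorem, the ideal of $(T,F,p)$ is locally constant for $p\in\Omega$. The sample point in the component of $q$ therefore also has ideal $\mathfrak p$. ∎

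### 5.2 Computing witnesses by linear algebra

Fix a chart $(T,F,p)$ with ideal $\mathfrak q$, and let $d\ge2$ bound the degrees of the $F_i$. Put
$$\delta=d^n+nd+1,\qquad D=2(\delta^2/2+\delta)^{2^n}.$$

**Lemma 4.** Let $u$ be a tuple of variables and $w$ a variable not in $u$. If $w-P\in\mathfrak q$ for some $P\in k[u]$, then this holds for some $P$ of degree at most $D$.

*Proof.* Let $Z$ be the complex zero set of $F$, and let $\Delta=\prod_{i\notin T}\partial_iF_i$. By the Jacobian criterion, $Z$ is smooth of dimension $|T|$ where $\Delta\neq0$, and the ideal $(F)$ becomes radical once $\Delta$ is inverted.

Let $V\subseteq Z$ be the complex zero set of $\mathfrak q$. We have $\Delta\notin\mathfrak q$, and $\dim V\ge|T|$ because $\mathfrak q\cap k[X_T]=0$. So $V$ is an irreducible component of $Z$ over $k$.

Let $Z'$ be the union of the other components. By (F3) it is the zero set of polynomials of degree at most $d^n$. These can be taken in $k[X]$, since $Z'$ is defined over $k$. One of them, $H$, is not in $\mathfrak q$. (Take $H=1$ if $Z'$ is empty.) The ideal
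$$\mathfrak a=(F,\ 1-YH\Delta)\subseteq k[Y,X]$$
is radical, and its zero set projects onto $V\setminus\{H\Delta=0\}$. Hence $\mathfrak a\cap k[X]=\mathfrak q$. Its generators have degree at most $\delta$.

Take a lexicographic order in which the variables of $u$ are the smallest and $w$ is the next. The element $w-P$ of the proper ideal $\mathfrak a$ has leading monomial $w$. So the reduced Gröbner basis has an element with leading monomial $w$, necessarily of the form $w-P'(u)$. This element lies in $\mathfrak q$ and has degree at most $D$ by (F4). ∎

**Lemma 5.** Let $\mathfrak m_p\subseteq\mathbb R[X]$ be the ideal of the point $p$, and let $\nu=d^nD+1$. A polynomial $G\in k[X]$ of degree at most $D$ lies in $\mathfrak q$ if and only if $G\in(F)+\mathfrak m_p^{\nu}$ in $\mathbb R[X]$.

*Proof.* By the implicit function theorem, the second condition says that the restriction of $G$ to the graph vanishes at $p$ to order at least $\nu$. This holds if $G\in\mathfrak q$.

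Suppose that $G\notin\mathfrak q$, so that the order $\mu$ is finite. If $\mu\ge1$, then $T\ne\emptyset$. Choose a line through $p_T$ in $\mathbb R^T$ along which the order is exactly $\mu$. Its $|T|-1$ linear equations, together with $F$ and $G$, form $n$ equations with an isolated zero of multiplicity $\mu$ at $p$. By (F3), $\mu\le d^nD<\nu$. ∎

By these two lemmas, $\mathfrak q$ contains some $w-P(u)$ if and only if
$$w-P(u)-\sum_{i\notin T}G_iF_i\in\mathfrak m_p^{\nu},\qquad P\in k[u],\quad G_i\in\mathbb R[X],\quad \deg P\le D,\quad\deg G_i<\nu\tag{2}$$
has a solution. Expand in powers of $X-p$ and set the coefficients of degree below $\nu$ to zero. Then (2) becomes a linear system with entries in the number field $\mathbb Q(\theta)$ of $p$.

Its real unknowns may be taken in $\mathbb Q(\theta)$. For $k=\mathbb Q$ this holds because the system in the $G_i$ is defined over $\mathbb Q(\theta)$ for each rational $P$. Writing these unknowns and all equations in the basis $1,\theta,\theta^2,\dots$ gives a linear system over $\mathbb Q$.

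### 5.3 Algorithm

> **Algorithm IGFP**
>
> **Input:** formulas $\phi,\psi$ with rational coefficients, and $k\in\{\mathbb Q,\mathbb R\}$.
> **Output:** an interpolant over $k$, or *None*.
>
> 1. Flatten and purify $\phi$ and $\psi$.
> 2. For each $J\subseteq\Gamma$, set $W_J:=\emptyset$ and list charts of $S_J$ by Lemma 3.
> 3. For each $J$ and each listed chart, look for $j\in\Gamma\setminus J$ such that (2), with $u=u_J$, is solvable for every entry $w$ of $a_j$. If there is no such $j$, return *None*. Otherwise add the resulting witness to $W_J$.
> 4. Return the formula built from the sets $W_J$ in Lemma 2.

**Theorem 3 (Soundness and completeness of IGFP).** IGFP returns an interpolant over $k$ if one exists, and *None* otherwise. The interpolant has algebraic coefficients and at most doubly exponential argument degree.

*Proof.* Suppose that IGFP returns *None*. Then the ideal of some chart of some $S_J$ contains no witness. This ideal is prime and contains $\mathcal I(S_J)$, so it contains a prime of $S_J$. That prime contains no witness either, and by Theorem 1 there is no interpolant.

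Otherwise, by Lemma 3, each prime of $S_J$ contains a member of $W_J$. So $W_J$ covers $S_J$, and Lemma 2 applies. Since $n$ and $|\Gamma|$ are polynomial and $d$ is exponential, $D^{|\Gamma|}$ is doubly exponential. ∎

### 5.4 Complexity analysis

**Theorem 4.** For $k=\mathbb Q$ and for $k=\mathbb R$, the existence of an interpolant over $k$ for formulas with rational coefficients is decidable in EXPSPACE.

*Proof.* We run steps 1–3 and test only solvability. Steps 1 and 2 take exponential time. Each rational system obtained from (2) has doubly exponentially many rows and columns.

Write the $G_i$ in powers of $X-p$. Each entry of the system is then a coordinate, in the basis of $\mathbb Q(\theta)$, of a power of $\theta$ times one of the following:

- a Taylor coefficient of $w$ or of some $F_i$ at $p$, computable in exponential time;
- a Taylor coefficient $\prod_l\binom{\alpha_l}{\beta_l}p_l^{\alpha_l-\beta_l}$ of a monomial $X^\alpha$ of degree at most $D$.

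The second kind is a product of doubly exponentially many rational numbers and multiplication matrices of $\mathbb Q(\theta)$, each of exponential size. So the system has doubly exponential length. By (F5), each of its bits can be computed in exponential space, and its solvability can be decided in exponential space. The system is not stored; its bits are recomputed when needed. ∎

For the lower bound, take $g_1,\dots,g_m,g\in\mathbb Z[t]$ with $g\ne0$, where $t$ lists the variables that occur in them. We use common variables $x=(t,e_1,\dots,e_m,c,r,s)$ and define

$$
\begin{aligned}
\phi:\ & r-y^2\ge0\ \wedge\ s-(c-y)^2\ge0\ \wedge\ f(y)>0\ \wedge\ y'-\textstyle\sum_l t_l-\sum_i e_i\ge0,\\
\psi:\ & \textstyle\bigwedge_i e_i=\sigma g_i(t)\ \wedge\ z=\sigma g(t)\ \wedge\ r=z^2\ \wedge\ s=(c-z)^2\ \wedge\ 0\le z\le c\ \wedge\ f(z)\le0 .
\end{aligned}\tag{3}
$$

The last conjunct of $\phi$ only serves to make $t$ and $e$ common. The other arithmetic conjuncts give $y^2\le z^2$ and $(c-y)^2\le(c-z)^2$. With $0\le z\le c$, these force $y=z$, so the pair is contradictory.

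**Lemma 6.** If $g\in(g_1,\dots,g_m)$, then (3) has an interpolant over $\mathbb Q$. Conversely, if (3) has an interpolant over $\mathbb R$ of argument degree $N$, then $g=\sum h_ig_i$ with $h_i\in\mathbb Q[t]$ of degree less than $N$.

*Proof.* Let $g=\sum h_ig_i$ and put $P=\sum h_i(t)e_i$. Then $\psi\models z=P$. The formula
$$\big(r=P^2\wedge s=(c-P)^2\wedge0\le P\le c\big)\ \to\ f(P)>0$$
contradicts $\psi$. It follows from $\phi$, because its premise and $\phi$ force $y=P$.

Conversely, let $I$ be an interpolant, with constants generating the field $k_0$. Choose real values of $t,\sigma,c$ that are algebraically independent over $k_0$ and satisfy $0<\sigma g(t)<c$. Define $e,z,r,s$ by the equations of $\psi$, put $y=z$, and take $y'$ large.

With $f\equiv0$ this is a model of $\psi$. Changing the single value $f(z)$ to $1$ gives a model of $\phi$. As $I$ distinguishes the two, some argument of $f$ in $I$ has the value $z$ in the first model.

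Replace the applications in that argument by $0$. The result is a polynomial $P\in k_0[x]$ of degree at most $N$ with $P(x)=z$ at the chosen point. By algebraic independence,
$$\sigma g=P\big(t,\ \sigma g_1,\dots,\sigma g_m,\ c,\ \sigma^2g^2,\ (c-\sigma g)^2\big)$$
holds identically. Set $c=0$ and differentiate with respect to $\sigma$ at $\sigma=0$:
$$g=\sum_i\frac{\partial P}{\partial e_i}(t,0,\dots,0)\,g_i .$$
Cofactors of bounded degree are the solutions of a rational linear system, so they can be chosen rational. ∎

**Theorem 5.** For $k=\mathbb Q$ and for $k=\mathbb R$, the existence of an interpolant over $k$ for formulas with rational coefficients is EXPSPACE-complete. It is hard already for contradictory conjunctions of inequalities of degree at most two such that:

- there is one unary function symbol, applied once on each side;
- $\phi$ is CQ and has two nonlinear inequalities;
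- exactly one inequality of $\psi$ is not CQ.

Moreover, there are such pairs of size $N^{O(1)}$ that have interpolants, all of argument degree greater than $2^{2^N}$.

*Proof.* The upper bound is Theorem 4. Using auxiliary local variables and the identity $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$, rewrite the equations of $\psi$ in (3) as linear equations and equations $v_l=\ell_l^2$ with $\ell_l$ linear. Replace the latter by the equivalent system
$$v_l-\ell_l^2\ge0\quad\text{for all }l,\qquad\qquad \sum_l(\ell_l^2-v_l)\ge0 .$$
Only the last inequality is not CQ. The rewriting takes polynomial time and does not change the set of interpolants. The remaining claims follow from Lemma 6 and (F6). ∎

## 6 Beyond polynomial terms

Suppose now that interpolants may use division, with $t/0=0$. In (1) the value of $y$ is then named by $(c^2+r-s)/(2c)$, and the pairs (3) become easy for the same reason. Interpolants can still fail to exist. The proof below shows this for $y^3=x\wedge f(y)>0$ and $z^3=x\wedge f(z)\le0$, since $y$ is not a rational function of $y^3$.

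**Theorem 6.** For formulas with rational coefficients, it is decidable whether an interpolant over $\mathbb Q$ with division exists. If it does, one can be computed.

*Proof.* Let a witness now be a triple $(j,P,Q)$ with $Q\in\mathbb Q[u_J]$. It holds at a point if $Q\ne0$ and $Qa_j=P$ there. Lemma 1 remains true with $R$ replaced by the field $\mathbb Q(u_J(p))$. The construction of Lemma 2 also remains valid, since division is first-order definable.

Suppose that an interpolant exists, and let $\mathfrak q$ be the ideal of a chart of any subset of $S_J$. The Baire argument of Theorem 1 shows that

$(\dagger)$ there is a witness $(j,P,Q)$ with $Q\notin\mathfrak q$ and all entries of $Qa_j-P$ in $\mathfrak q$.

This condition is decidable. The ideal $\mathfrak q$ is the only minimal prime over $(F)$ that vanishes at $p$, so its generators can be computed by primary decomposition [27]. For an entry $w$ of $a_j$, compute the reduced Gröbner basis of $\mathfrak q$ for the order used in Lemma 4.

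A relation $Qw-P\in\mathfrak q$ with $Q\notin\mathfrak q$ exists if and only if the basis has an element of $\mathbb Q[w,u_J]$ of degree one in $w$. Indeed, the coefficient of $w$ in such an element is not in $\mathfrak q$, because the basis is reduced. Conversely, take a relation with $Q$ in normal form. Its leading monomial is divisible by that of a basis element, and this element must involve $w$. Relations for the different entries of $a_j$ are combined by multiplying their denominators.

For each $J$, start with $S=S_J$ and list charts of $S$ by Lemma 3. If $(\dagger)$ fails for one of them, there is no interpolant. Otherwise, for each chart, record its witness and recurse on the points of $S$ that are zeros of $\mathfrak q+(Q)$. Every point of $S$ satisfies a recorded witness or lies in one of these subsets.

The dimension of $\mathbb Q[X]/\mathcal I(S)$ drops at each level, since $\mathfrak q\supseteq\mathcal I(S)$ is prime and $Q\notin\mathfrak q$. So the recursion terminates. If $(\dagger)$ never fails, the recorded witnesses cover every $S_J$, and Lemma 2 gives an interpolant. ∎

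## 7 Conclusion

For polynomial inequalities combined with *EUF*, an interpolant exists exactly when function arguments can be named, one application after another, by piecewise polynomials. With real coefficients, the concavity assumed in [1] guarantees this for conjunctions with linear function arguments. One non-concave inequality is enough to destroy the guarantee and to make the existence problem EXPSPACE-complete.

The algorithm establishes the worst-case bound and has not been implemented. We have not determined the complexity when division is allowed, or when both formulas have a bounded number of nonlinear inequalities, all quadratic. Our lower bound applies to neither case.
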